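# A Data-Rate Theorem for MAXVAR Tracking in a Weakly Correlated Wireless Sensor Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for generalized canonical correlation analysis (MAXVAR) are meant to follow signal statistics that change over time. In this paper, we ask how much communication this requires. We consider a fixed number of broadcasting nodes, each with a large number of whitened Gaussian channels. The nodes are correlated along one direction per node, and these directions drift according to a Gauss–Markov model. In the limit of weak correlations, we determine the optimal steady-state accuracy of every node, over all protocols that send one message per node and time slot, with unlimited samples, memory and computation. The optimum is the largest fixed point of an explicit map. It vanishes unless the spectral radius of the rate-weighted matrix of total squared correlations exceeds a threshold set by the drift speed. A quantized filter-and-broadcast algorithm, which knows the correlation strengths and the drift speed, attains the optimum at all nodes simultaneously from a random initialization. Away from the weak-correlation limit, the same formula determines the required rates within a factor of four, provided that the inter-node correlation matrix has no eigenvalue below one half.**

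***Index Terms*—Wireless sensor networks, MAXVAR, subspace tracking, data-rate theorem, total squared correlation, bandwidth allocation.**

## I. Introduction

The nodes of a wireless sensor network (WSN) often observe a common signal that is buried in local activity. A node that knows which combination of its channels carries this signal can transmit that combination and discard the rest. The distributed MAXVAR (D-MAXVAR) algorithm of Hovine and Bertrand [1] learns such combinations while exchanging only the outputs of the current filters, as does the broader family of algorithms in [2].

These algorithms are designed as adaptive filters, but the convergence analysis in [1] keeps the statistics fixed. This leaves two questions open. First, the statistics are required to vary slowly [1, Remark III.1], but it is not known how slowly for a given bandwidth, or whether another kind of protocol could do much better. Second, [1] suggests pruning links and allocating bandwidth according to the *total squared correlation* (TSC) of each pair of nodes, but no result connects the TSC to the performance that bandwidth buys.

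The difficulty is that the problem is circular. A node's messages are informative only if its filter is accurate, and its filter is accurate only if the other nodes' messages are informative.

In this paper, we answer both questions for large Gaussian arrays with one correlated direction per node. Let $\boldsymbol\Theta$ be the TSC matrix, let $R_k$ be the rate of node $k$ in nats per channel and time slot, and let $\alpha$ be the slot-to-slot correlation of the drifting directions. The relevant quantity is

$$\Lambda=\frac{2\alpha^2}{1-\alpha^2}\,\lambda_{\max}\big(\boldsymbol\Theta\operatorname{diag}(R_1,\dots,R_K)\big). \tag{1}$$

If $\Lambda>1$, a simple algorithm acquires and tracks the filters. If $\Lambda<1$ and the correlations are weak enough, no protocol retains a non-vanishing alignment with them in steady state. In the weak-correlation limit, we also obtain the exact optimal accuracy of each node above the threshold. For stronger correlations, our bounds differ by an explicit factor in rate.

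Previous lower bounds for nodes that observe different coordinates of the same samples concern static statistics. Hadar, Liu, Polyanskiy and Shayevitz [3] found the interactive communication cost of estimating a scalar correlation, matching a scheme from [4]. Rahmani, Yassaee and Aref [5] treated general covariance matrices, and Tan and Han [6] sparse cross-covariances. Quantized algorithms are available for static MAXVAR [7] and for distributed tracking of a regression vector [8]. Analyses of streaming subspace estimation [9], [10] limit the number of samples rather than the number of bits. The data-rate theorem of control [11] gives a threshold only for unstable dynamics, whereas the process considered here is stable. To our knowledge, neither the threshold (1) nor the rate–accuracy trade-off was previously known.

Our converse uses Föllmer's drift [12], the posterior Cramér–Rao bound [13], and the addition of a weak side channel to concentrate a posterior [14]. Bounding Fisher information by message length follows [15]. Bounding the growth of a learner's alignment step by step is an idea from the eigenvector query lower bounds of [16]. The new step is to show that each nat sent by a node is discounted by that node's own accuracy, for arbitrary encoders and even when they refer back to old data.

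The paper is organized as follows. Section II states the problem. Section III describes the algorithm, and Section IV gives the converse results. Section V draws the consequences for bandwidth allocation and pruning. Section VI concludes, and the proofs are in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

There are $K\ge2$ nodes with $m$ channels each. In time slot $t=1,2,\dots$, node $k$ records $n$ samples of its signal $\boldsymbol x_k\in\mathbb R^m$, which form the rows of $\boldsymbol X_k^t$. The number $n$ is arbitrary and may depend on $m$.

Each node has a hidden direction $\boldsymbol u_k^t=\boldsymbol a_k^t/\|\boldsymbol a_k^t\|$, where

$$\boldsymbol a_k^t=\alpha\,\boldsymbol a_k^{t-1}+\sqrt{1-\alpha^2}\,\boldsymbol n_k^t,\qquad 0<\alpha<1, \tag{2}$$

and all $\boldsymbol a_k^0$ and $\boldsymbol n_k^t$ are independent $\mathcal N(0,\boldsymbol I_m)$ vectors. Given these vectors, the network-wide samples are independent, zero-mean and Gaussian. In slot $t$ they satisfy

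$$\mathbb E\,\boldsymbol x_k\boldsymbol x_k^T=\boldsymbol I_m,\qquad \mathbb E\,\boldsymbol x_k\boldsymbol x_l^T=\rho_{kl}\,\boldsymbol u_k^t(\boldsymbol u_l^t)^T\quad(k\ne l). \tag{3}$$

A node therefore cannot learn anything about its direction without communicating.

The matrix $\boldsymbol C=(\rho_{kl})$, with $\rho_{kk}=1$, is a fixed correlation matrix. We assume that the graph of its nonzero off-diagonal entries is connected. The strength of the correlations is measured by

$$\varepsilon=1-\lambda_{\min}(\boldsymbol C),$$

which lies between $\max_{k\ne l}|\rho_{kl}|$ and $K-1$ times that value. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and inequalities between vectors are entrywise.

### B. MAXVAR and Total Squared Correlation

For whitened nodes, the leading MAXVAR filters are the blocks of a leading eigenvector of the network-wide covariance matrix [1]. Under (3), the block of node $k$ is a multiple of $\boldsymbol u_k^t$, so the task is to track these directions.

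The TSC of two nodes is the sum of their squared canonical correlations, which here is $\Theta_{kl}=\rho_{kl}^2$. We set $\Theta_{kk}=0$.

### C. Problem Statement

Fix rates $R_k>0$. In each slot, node $k$ broadcasts a message that takes at most $e^{mR_k}$ values. The message may be any function of all the node's samples so far, all messages of earlier slots, and shared randomness. After receiving the messages of slot $t$, the node outputs a unit vector $\boldsymbol w_k^t$. The nodes know $\boldsymbol C$ and $\alpha$.

The *accuracy* of node $k$ and its best steady-state value for large arrays are

$$q_k^t=\mathbb E\big[(\boldsymbol w_k^t\cdot\boldsymbol u_k^t)^2\big],\qquad \bar q_k=\limsup_{m\to\infty}\ \sup_{n,\ \text{protocol}}\ \limsup_{t\to\infty}\,q_k^t .$$

A random guess has accuracy $1/m$. Our goal is to determine $\bar{\boldsymbol q}$.

### D. The Accuracy Map

Define the *gain matrix* $\boldsymbol A$ by $A_{kl}=2\Theta_{kl}R_l$, and the map $\Phi_{\boldsymbol A}:[0,1]^K\to[0,1)^K$ by

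$$\frac1{1-\Phi_{\boldsymbol A}(\boldsymbol q)_k}=\frac1{1-\alpha^2q_k}+\alpha^2(\boldsymbol A\boldsymbol q)_k. \tag{4}$$

This is a scalar Kalman recursion in which the measurement precision is proportional to the senders' accuracies. The map is continuous and order-preserving. Its iterates from the all-ones vector $\boldsymbol 1$ therefore decrease to its largest fixed point, which we denote by $\boldsymbol q^*(\boldsymbol A)$.

**Proposition II.1.** *If $\Lambda\le1$, then $\boldsymbol q^*(\boldsymbol A)=0$. If $\Lambda>1$, all its entries are positive. Moreover, $\boldsymbol q^*(\kappa\boldsymbol A)\to\boldsymbol q^*(\boldsymbol A)$ as $\kappa\uparrow1$.*

*Proof.* See Appendix A. □

## III. Tracking in Fully-Connected Networks

### A. Algorithm Derivation

As in D-MAXVAR, each node transmits only the output of its current filter. The output is quantized by the maximum-selection rule of [4].

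Fix an integer $d\ge1$. In every slot, node $l$ is assigned $T_l=\lfloor mR_l/(d\ln2)\rfloor-1$ groups of $2^{d-1}$ sample instants, all groups being disjoint. For each of its groups, it uses $d$ bits to send the position and sign of the filter output of largest magnitude. At least one bit of its budget remains.

Let $\mu_d$ be the expected largest magnitude of $2^{d-1}$ independent standard Gaussian variables. The efficiency of this quantizer is

$$\kappa_d=\frac{\mu_d^2}{2d\ln2}\le1 .$$

Sending signs alone gives $\kappa_1=1/(\pi\ln2)\approx0.46$, and $\kappa_d\to1$ as $d\to\infty$.

A receiver adds up its own samples at the announced instants, with the announced signs. This gives a noisy observation of its hidden direction, which it combines with its previous filter using steady-state Kalman weights. Assuming $\kappa_d\Lambda>1$, put

$$\gamma_k=\alpha\sqrt{q_k^*(\kappa_d\boldsymbol A)},\qquad s_{kl}=\sqrt{\kappa_dA_{kl}} .$$

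---

**Algorithm 1:** Quantized MAXVAR tracking.

Each node draws $\boldsymbol w_k$ uniformly from the unit sphere. Then, in every slot:

1) *Compression:* For each of its groups, node $l$ broadcasts the position and sign of the value of $\boldsymbol w_l\cdot\boldsymbol x_l$ of largest magnitude.

2) *Aggregation:* For each $l\ne k$, node $k$ computes
$$\boldsymbol g_{kl}=\frac{\operatorname{sign}\rho_{kl}}{\sqrt{mT_l}}\sum_{\text{groups of }l}(\text{announced sign})\ \boldsymbol x_k[\text{announced position}].$$

3) *Check (once every $\lceil\ln^2m\rceil$ slots):* Node $k$ verifies that $\boldsymbol w_k\cdot\boldsymbol g_{kl}\ge s_{kl}\gamma_k\gamma_l/2$ for all $l$ with $\Theta_{kl}>0$. It reports a failure with its spare bit in the next slot, at the end of which all nodes redraw their filters.

4) *Update:* Node $k$ replaces $\boldsymbol w_k$ by the normalized version of
$$\frac{\gamma_k}{1-\gamma_k^2}\,\boldsymbol w_k+\sum_{l\ne k}s_{kl}\gamma_l\,\boldsymbol g_{kl}.$$

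---

The check prevents the network from settling on filters with inconsistent signs. For fixed $d$, the algorithm uses $O(m)$ samples per slot and stores no past samples.

### B. Steady-State Accuracy

**Theorem III.1 (Achievability).** *For every $\boldsymbol C$ as in Section II and every $d$ with $\kappa_d\Lambda>1$, Algorithm 1 satisfies*

$$\liminf_{m\to\infty}\ \liminf_{t\to\infty}\ q_k^t\ \ge\ q_k^*(\kappa_d\boldsymbol A)\qquad\text{for all }k .$$

*If $\Lambda>1$ and $d$ grows sufficiently slowly with $m$, the same holds with $q_k^*(\boldsymbol A)$ on the right. In particular, $\bar{\boldsymbol q}\ge\boldsymbol q^*(\boldsymbol A)$.*

*Proof.* See Appendix B. □

## IV. Limits of Arbitrary Protocols

A general protocol has many options that Algorithm 1 ignores. It can encode several channels jointly and nonlinearly, or use the receivers' samples as side information. It can steer the other nodes towards selected samples. It can also return to an old batch once the direction belonging to that batch is better known. Our main result is that none of this helps in the limit of weak correlations.

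**Theorem IV.1 (Weak Correlations).** *Fix $K$ and $\alpha$.*

*(a) For every gain matrix $\boldsymbol A$ and every $\eta>0$, there is $\varepsilon_0>0$ such that every network with gain matrix $\boldsymbol A$ and $\varepsilon\le\varepsilon_0$ satisfies*

$$\boldsymbol q^*(\boldsymbol A)\le\bar{\boldsymbol q}\le\boldsymbol q^*(\boldsymbol A)+\eta\boldsymbol 1 .$$

*(b) For every $\Lambda_0<1$ and $A_0<\infty$, there is $\varepsilon_0>0$ such that $\bar{\boldsymbol q}=0$ for every network with $\Lambda\le\Lambda_0$, $\max_{k,l}A_{kl}\le A_0$ and $\varepsilon\le\varepsilon_0$.*

Part (b) gives exactly zero at fixed nonzero correlations, so the threshold is a true phase transition. Part (a) shows that there is asymptotically no trade-off between nodes: Algorithm 1 gives each node the accuracy of a protocol designed for that node alone.

For stronger correlations we lose a factor that depends on neither $K$ nor $\alpha$.

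**Theorem IV.2 (General Correlations).** *Suppose $\varepsilon<1$. Let $\bar\kappa=4$ if $\varepsilon\le1/2$, and $\bar\kappa=1/(\varepsilon(1-\varepsilon))$ otherwise. Then*

$$\boldsymbol q^*(\boldsymbol A)\le\bar{\boldsymbol q}\le\boldsymbol q^*(\bar\kappa\boldsymbol A).$$

*In particular, $\bar{\boldsymbol q}=0$ if $\Lambda\le1/\bar\kappa$.*

*Proof of both theorems.* See Appendix C. □

The proof represents a node's samples as the endpoint of a Brownian motion. Conditioning on a message adds a drift to this motion, with energy at most about twice the message length in nats. Only the component of the drift along the hidden direction is useful to the other nodes. We show that the fraction of the energy in this component is limited by the sender's accuracy. A Cramér–Rao bound converts the useful energy into the receivers' accuracy, which closes the recursion (4).

**Remark IV.1.** The upper bounds hold in any topology in which a message travels one hop per slot and node $k$ sends at most $mR_k$ nats per slot in total, since a broadcast network can simulate such a network.

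## V. Bandwidth Allocation and Pruning

### A. Homogeneous Networks

**Corollary V.1.** *Let $\rho_{kl}=\rho\in(0,1/2]$ for all $k\neq l$, and let $0<q<1$. The infimal common rate at which accuracy $q$ is attainable lies between $R_0(q)/4$ and*

$$R_0(q)=\frac{1-\alpha^2}{2\alpha^2(K-1)\rho^2\,(1-q)(1-\alpha^2q)} .$$

*Its ratio to $R_0(q)$ tends to one as $\rho\to0$ with $K$, $\alpha$ and $q$ fixed.*

*Proof.* See Appendix D. □

The required rate does not tend to zero with $q$. Even a barely useful filter has a fixed cost.

### B. Allocation of a Total Budget

Suppose the nodes share a medium, so that only $\sum_kR_k$ is constrained. Define

$$\vartheta=\max\Big\{\boldsymbol v^T\boldsymbol\Theta\boldsymbol v:\ \boldsymbol v\ge0,\ \textstyle\sum_kv_k=1\Big\},\qquad R_c=\frac{1-\alpha^2}{2\alpha^2\vartheta}. \tag{5}$$

**Corollary V.2.** *For $\varepsilon<1$, the infimal total rate at which $\bar{\boldsymbol q}\ne0$ lies between $R_c/\bar\kappa$ and $R_c$. Its ratio to $R_c$ tends to one as $\varepsilon\to0$ with $K$ and $\alpha$ fixed. The value $R_c$ is approached by rates nearly proportional to a maximizer in (5).*

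*Proof.* See Appendix D. □

Problem (5) is the dominant-set clustering problem [17] on the TSC graph. If all nonzero TSCs are equal, the Motzkin–Straus theorem [18] shows that one maximizer is uniform on a maximum clique.

**Remark V.1.** Suppose some pairs of nodes ignore each other's messages, and the remaining graph is connected. The proof of Theorem III.1 applies unchanged, with the corresponding entries of $\boldsymbol A$ set to zero. By Weyl's inequality, $\lambda_{\max}(\boldsymbol A)$ drops by at most the spectral norm of the removed part of the matrix $(2\Theta_{kl}\sqrt{R_kR_l})$. This quantifies the cost of pruning low-TSC links.

## VI. Conclusion and Discussion

We have determined the trade-off between rate and tracking accuracy for large, weakly correlated Gaussian arrays with one drifting correlated direction per node. In this regime, the correlations enter only through the TSC matrix, and broadcasting quantized filter outputs is asymptotically optimal.

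The analysis has several limits. The array size tends to infinity first, and $\varepsilon_0$ depends on $K$ and $\alpha$. At strong correlations we do not determine the exact constant, and coding with side information may improve on Algorithm 1. We have not treated several correlated directions per node, where the individual canonical correlations should matter and not only the TSC. Finally, for multi-hop networks we give only the converse.

## Appendix

### A. Proof of Proposition II.1

For $\boldsymbol q\in[0,1)^K$, the inequality $\Phi_{\boldsymbol A}(\boldsymbol q)_k\ge q_k$ is equivalent to

$$\frac{\alpha^2}{1-\alpha^2}(\boldsymbol A\boldsymbol q)_k\ \ge\ \frac{q_k}{(1-q_k)(1-\alpha^2q_k)}, \tag{6}$$

and equality in one corresponds to equality in the other. By monotonicity, any $\boldsymbol q$ satisfying (6) for all $k$ is at most $\boldsymbol q^*(\boldsymbol A)$.

The matrix $\boldsymbol A$ is irreducible, so its Perron vectors are positive. If a fixed point is nonzero, pairing the equalities (6) with the left Perron vector gives $\Lambda>1$. Conversely, if $\Lambda>1$, a small multiple of the right Perron vector satisfies (6).

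Finally, let $\Lambda>1$ and $0<\theta<1$. Then $\theta\boldsymbol q^*(\boldsymbol A)$ satisfies (6) strictly, so it also satisfies (6) for $\kappa\boldsymbol A$ when $\kappa$ is close to one. Hence $\theta\boldsymbol q^*(\boldsymbol A)\le\boldsymbol q^*(\kappa\boldsymbol A)\le\boldsymbol q^*(\boldsymbol A)$. For $\Lambda\le1$, both vectors are zero. □

### B. Proof of Theorem III.1

*One slot.* Let $c_k=\boldsymbol w_k\cdot\boldsymbol u_k^t$ before the update in slot $t$. Condition on the past and on the vectors $\boldsymbol a_k^t$. With $z_l=\boldsymbol w_l\cdot\boldsymbol x_l$, the vector $\boldsymbol x_k-\rho_{kl}c_lz_l\boldsymbol u_k^t$ is Gaussian and independent of $z_l$. Its covariance is $\boldsymbol I-\rho_{kl}^2c_l^2\boldsymbol u_k^t(\boldsymbol u_k^t)^T$. Therefore

$$\boldsymbol g_{kl}=s_{kl}c_l\boldsymbol u_k^t+\boldsymbol n_{kl}+e_{kl}\boldsymbol u_k^t, \tag{7}$$

where the $\boldsymbol n_{kl}\sim\mathcal N(0,\boldsymbol I/m)$ are independent over $l$, and $e_{kl}$ has sub-Gaussian norm $O(m^{-1/2})$.

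Put $\lambda_k=\gamma_k/(1-\gamma_k^2)$, $S_k=\sum_ls_{kl}^2\gamma_l^2>0$, and

$$r_k(\boldsymbol c)=\lambda_kc_k+\sum_ls_{kl}^2\gamma_lc_l,\qquad \Psi_k(\boldsymbol c)=\frac{\alpha\,r_k(\boldsymbol c)}{\sqrt{r_k(\boldsymbol c)^2+\lambda_k^2(1-c_k^2)+S_k}} .$$

By (7) and Gaussian concentration, the updated filter has inner product $\Psi_k(\boldsymbol c)/\alpha$ with $\boldsymbol u_k^t$, up to an error that exceeds $x\in(0,1]$ with probability at most $C_1e^{-mx^2/C_1}$. Here and below, the $C_i$ do not depend on $m$ or $t$.

Fix a window of at most $m^2$ slots. With probability $1-o(1)$, all $\|\boldsymbol a_k^t\|^2/m$ in the window are within $m^{-1/4}$ of one. As long as this holds and no restart occurs, (2) gives for the next slot

$$c_k^+=(1+o(1))\,\Psi_k(\boldsymbol c)+\text{error}, \tag{8}$$

with the same kind of conditional tail bound on the error.

*Growth.* The map $\Psi$ is odd, and it is order-preserving on $[0,1]^K$. Let $x_k=\gamma_k^2/(1-\gamma_k^2)+S_k$. The fixed-point equation reads $x_k/(1+x_k)=q_k^*(\kappa_d\boldsymbol A)$, so

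$$\Psi_k(\boldsymbol\gamma)=\alpha x_k/\sqrt{x_k^2+x_k}=\gamma_k .$$

Furthermore,

$$\frac{\Psi_k(\theta\boldsymbol\gamma)}{\theta}=\frac{\alpha x_k}{\sqrt{\lambda_k^2+S_k+\theta^2(2\lambda_k\gamma_kS_k+S_k^2)}}$$

is strictly decreasing in $\theta>0$. Fix $\eta\in(0,1/4]$. There is then $g>0$ such that $\Psi(\theta\boldsymbol\gamma)\ge(1+2g)\theta\boldsymbol\gamma$ for $0\le\theta\le1-\eta$. For such $\theta$ and large $m$, (8) yields

$$\boldsymbol c\ge\theta\boldsymbol\gamma\quad\Longrightarrow\quad\boldsymbol c^+\ge(1+g)\theta\boldsymbol\gamma, \tag{9}$$

except with probability $C_2e^{-m\theta^2/C_2}$. The same holds for $-\boldsymbol c$.

*Acquisition.* Call the network *locked* if $\boldsymbol c\ge(1-\eta)\boldsymbol\gamma$ or $-\boldsymbol c\ge(1-\eta)\boldsymbol\gamma$. By (7), the check statistic concentrates around $s_{kl}c_kc_l$. The following two statements thus fail with exponentially small probability per slot.

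- A locked network passes the check and remains locked.
- If the check is passed, then $c_kc_l\ge\gamma_k\gamma_l/3$ whenever $\Theta_{kl}>0$. By connectivity, all $c_k$ then have the same sign and are bounded away from zero. By (9), the network locks within $O(1)$ slots.

After a restart, the variables $\sqrt m\,c_k$ are independent and asymptotically standard Gaussian. For any constant $B$, the event $\boldsymbol c\ge B\boldsymbol\gamma/\sqrt m$ therefore has probability bounded away from zero. Choose $B$ so that

$$\sum_{i\ge0}C_2e^{-B^2(1+g)^{2i}/C_2}\le1/2 .$$

On that event, (9) locks the network within $O(\ln m)$ slots with probability at least $1/2$. This happens before the next check.

Apply these facts to the last $m$ checking periods before slot $t$. Whatever its state at their start, the network is locked in slot $t$ with probability $1-o(1)$, uniformly over all large $t$. Hence $q_k^t\ge(1-\eta)^2q_k^*(\kappa_d\boldsymbol A)-o(1)$, and $\eta$ is arbitrary. The statement for growing $d$ follows from Proposition II.1 by a diagonal argument. □

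### C. Proof of Theorems IV.1 and IV.2

The lower bounds are given by Theorem III.1. For the upper bounds, fix an integer $L$ and consider any $L$ consecutive slots, relabeled $1,\dots,L$. We bound the accuracy in slot $L$.

Let $\mathcal H$ be the $\sigma$-field generated by the shared randomness and by all samples and vectors $\boldsymbol a_k^t$ with $t\le0$. All functions below may depend on $\mathcal H$. We stack the $L$ batches of node $k$ into $\boldsymbol X_k\in\mathbb R^{Ln\times m}$, and a superscript $t$ selects block $t$. We write $\boldsymbol a_k=(\boldsymbol a_k^t)_{t=1}^L$, and $\boldsymbol a$ for the collection over all nodes. The messages of slots $1,\dots,j$ are denoted by $\Pi^j$, which takes $e^{O(m)}$ values.

All $O(\cdot)$ and $o(\cdot)$ terms refer to $m\to\infty$. They are uniform in the protocol, in $n$ and in the position of the window.

#### 1) Messages as drifts

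Since $\boldsymbol C-(1-\varepsilon)\boldsymbol I\succeq0$, we can generate matrices $\boldsymbol W_k(\varepsilon)$ according to (3), with local covariance $\varepsilon\boldsymbol I$ in place of $\boldsymbol I$. Continue them for $\tau\in[\varepsilon,1]$ by independent standard Brownian motions, and set $\boldsymbol X_k=\boldsymbol W_k(1)$. This gives the correct joint law. Let $\mathcal G_\tau$ be generated by $\mathcal H$, $\boldsymbol a$ and all paths up to time $\tau$.

Each message depends only on its sender's samples and on earlier messages. The event $\{\Pi^j=\pi\}$ therefore has the form $\bigcap_k\{\boldsymbol X_k\in\mathcal S_k(\pi)\}$. Let $f_k(\pi,\tau,\boldsymbol W)$ be the probability that a Brownian motion at $\boldsymbol W$ at time $\tau$ ends in $\mathcal S_k(\pi)$. Define the drift

$$\boldsymbol\beta_k^j(\tau)=\nabla\ln f_k(\Pi^j,\tau,\boldsymbol W_k(\tau))=\frac{\mathbb E[\boldsymbol X_k-\boldsymbol W_k(\tau)\mid\mathcal G_\tau,\Pi^j]}{1-\tau}. \tag{10}$$

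Let $\boldsymbol H_k^j(\tau)$ be the corresponding Hessian of $\ln f_k$, and let $\boldsymbol\Delta_k^j=\boldsymbol\beta_k^j-\boldsymbol\beta_k^{j-1}$. The blocks $\boldsymbol\beta_k^{j,t}$ vanish for $t>j$.

We use two choices of parameters.

- *Weak case (Theorem IV.1):* $\varepsilon\le1/8$, $\delta=\varepsilon$, $\tau_1=1-\varepsilon$ and $\mathcal I=[2\varepsilon,1-2\varepsilon]$.
- *General case (Theorem IV.2):* $\delta>0$ is small, $\tau_1=\max(1/2,\varepsilon+\delta)$ and $\mathcal I=[\tau_1,1-\delta]$.

We also use the standard inequality

$$\|\text{mean of }\mu\|^2\le2v\,D\big(\mu\,\|\,\mathcal N(0,v\boldsymbol I)\big), \tag{11}$$

where $D$ is the Kullback–Leibler divergence.

**Lemma C.1.**

*(i) $\boldsymbol\beta_k^j(\tau)$ is a martingale in $j$ and in $\tau$ with respect to $\sigma(\mathcal G_\tau,\Pi^j)$. For $k\ne l$, the vectors $\boldsymbol\beta_k^{j,t}(\tau)\boldsymbol u_k^t$ and $\boldsymbol\beta_l^{j,t}(\tau)\boldsymbol u_l^t$ are orthogonal in $L^2$.*

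*(ii) $\mathbb E\|\boldsymbol\beta_k^j(\tau)\|^4=O(m^2)$ uniformly for $\tau\le1-\delta$. There is $\tau_0\in[\varepsilon,\varepsilon+\delta]$ such that $\mathbb E\|\boldsymbol H_k^j(\tau_0)\|^2=O(m)$ for all $k$ and $j$.*

*(iii) $\mathbb E\big(\int_\varepsilon^1\|\boldsymbol\Delta_k^j\|^2d\tau-2mR_k\big)_+=O(\sqrt m)$.*

*Proof.* (i) The martingale property in $j$ follows from (10). For $\tau<\tau'$, the difference between the average slopes of $\boldsymbol W_k$ on $[\tau,1]$ and on $[\tau',1]$ is centered and independent of $\mathcal G_\tau$ and all endpoints. This gives the property in $\tau$. The increments $\boldsymbol X_k-\boldsymbol W_k(\tau)$ of different nodes are centered and independent given $\mathcal G_\tau$. They remain independent given $(\mathcal G_\tau,\Pi^j)$, which gives the orthogonality.

(ii) By (11),

$$(1-\tau)\|\boldsymbol\beta_k^j(\tau)\|^2\le-2\ln\mathbb P(\Pi^j\mid\mathcal G_\tau).$$

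If a variable takes at most $N$ values, the negative log-probability of its outcome exceeds $\ln N+x$ with probability at most $e^{-x}$. This proves the moment bound.

Given $\Pi^j$, we have $d\boldsymbol W_k=\boldsymbol\beta_k^jd\tau+d\boldsymbol B$ for a Brownian motion $\boldsymbol B$. Itô's formula gives $d\boldsymbol\beta_k^j=\boldsymbol H_k^jd\boldsymbol B$. Hence

$$\sum_{k,j}\int_\varepsilon^{\varepsilon+\delta}\mathbb E\|\boldsymbol H_k^j\|^2d\tau=O(m),$$

and a suitable $\tau_0$ exists.

(iii) Let $p(\tau)=f_k(\Pi^j,\tau,\boldsymbol W_k(\tau))/f_k(\Pi^{j-1},\tau,\boldsymbol W_k(\tau))$. This is the probability, given $(\mathcal G_\tau,\Pi^{j-1})$, of the message that node $k$ actually sends in slot $j$. It is at most one and tends to one as $\tau\to1$. By Itô's formula,

$$-\ln p(\varepsilon)=\int_\varepsilon^1\langle\boldsymbol\Delta_k^j,d\boldsymbol B\rangle+\frac12\int_\varepsilon^1\|\boldsymbol\Delta_k^j\|^2d\tau .$$

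After localization, taking expectations gives $\mathbb E\int\|\boldsymbol\Delta_k^j\|^2d\tau\le2mR_k$. The stochastic integral therefore has $L^2$ norm $O(\sqrt m)$. The tail bound used in (ii) gives $\mathbb E(-\ln p(\varepsilon)-mR_k)_+\le1$, which completes the proof. □

#### 2) Two auxiliary lemmas

The first lemma is an infinitesimal form of the main inequality of [3]. We include a direct proof.

**Lemma C.2.** *Let $\boldsymbol\eta,\boldsymbol\eta'$ be independent $\mathcal N(0,\boldsymbol I_n)$ vectors that remain independent given a variable $\Pi$ with at most $N$ values. Then $\mathbb E\big(\boldsymbol\eta\cdot\mathbb E[\boldsymbol\eta'|\Pi]\big)^2\le2\ln N$.*

*Proof.* Let $\boldsymbol M=\mathbb E[\boldsymbol\eta\boldsymbol\eta^T|\Pi]$ and $\boldsymbol M'=\operatorname{Cov}(\boldsymbol\eta'|\Pi)$. Since $\mathbb E(\boldsymbol\eta\cdot\boldsymbol\eta')^2=n$, the left-hand side equals $\mathbb E[n-\operatorname{Tr}\boldsymbol M\boldsymbol M']$. Using $1-x\le-\ln x$ and then the Gaussian maximum-entropy bound, this is at most

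$$-\mathbb E\ln\det\boldsymbol M-\mathbb E\ln\det\boldsymbol M'\le2I(\boldsymbol\eta;\Pi)+2I(\boldsymbol\eta';\Pi)\le2\ln N.\qquad\square$$

Given $\mathcal H$, each channel of $\boldsymbol a_k$ has the $L\times L$ covariance matrix $\Sigma_{tt'}=\alpha^{|t-t'|}-\alpha^{t+t'}$. For $\boldsymbol F\in\mathbb R_+^L$, define

$$\boldsymbol P(\boldsymbol F)=(\boldsymbol\Sigma^{-1}+\operatorname{diag}\boldsymbol F)^{-1},\qquad G_t(\boldsymbol F)=1-P_{tt}(\boldsymbol F),\qquad G_0=1 .$$

Thus $\boldsymbol P(\boldsymbol F)$ is the error covariance of a scalar Kalman smoother with measurement precisions $F_t$.

**Lemma C.3.** *The function $G_t$ is concave and nondecreasing, and*

$$\frac{\partial G_t}{\partial F_{t'}}\le\frac{\partial}{\partial F_{t'}}\,\frac1{1-G_t}\le\alpha^{2|t-t'|},\qquad \alpha^{2|t-t'|}G_{t'}\le G_t . \tag{12}$$

*If $F_t=0$ for all $t\ge j$, then $G_j=\alpha^2G_{j-1}$.*

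*Proof.* Concavity follows from the convexity of matrix inversion, and $\partial G_t/\partial F_{t'}=P_{tt'}^2\ge0$. The last statement is the Kalman prediction step.

The matrix $(1-\alpha^2)\boldsymbol\Sigma^{-1}$ is tridiagonal, with off-diagonal entries $-\alpha$ and diagonal $(1+\alpha^2,\dots,1+\alpha^2,1)$. In particular, $\boldsymbol P$ has nonnegative entries. Let $\boldsymbol h$ be its column $t$, and put $h_0=0$. Then

$$\alpha(h_{i-1}+h_{i+1})\ge(1+\alpha^2)h_i\quad(i\ne t,L),\qquad \alpha h_{L-1}\ge h_L\quad(\text{if }t\ne L).$$

Induction from the two ends gives $h_i\le\alpha h_{i+1}$ for $i<t$, and $h_i\le\alpha h_{i-1}$ for $i>t$. Hence $P_{tt'}\le\alpha^{|t-t'|}P_{tt}$. This proves the derivative bounds, because the middle term in (12) is $(P_{tt'}/P_{tt})^2$.

Finally, the matrix with entries $\alpha^{|t-t'|}-P_{tt'}$ is positive semidefinite. Its diagonal entries are the $G_t$, and its $(t,t')$ entry is at least $\alpha^{|t-t'|}G_{t'}$. Its $2\times2$ principal minors give the remaining inequality. □

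#### 3) What a node can know

Fix a node $k$ and a stage $j\in\{0,\dots,L\}$. We introduce an observer who knows at least as much about $\boldsymbol a_k$ as node $k$ does. For $l\ne k$, put

$$\boldsymbol V=\frac{\boldsymbol W_k(\tau_1)}{\sqrt{\tau_1}},\qquad\boldsymbol\xi^t=\boldsymbol V^t\boldsymbol u_k^t,\qquad b_l=\frac{\rho_{kl}}{\sqrt{\tau_1}},\qquad\boldsymbol N_l^t=\boldsymbol W_l^t(\tau_0)-b_l\boldsymbol\xi^t(\boldsymbol u_l^t)^T .$$

Given $\mathcal H$ and $\boldsymbol a$, the matrix $\boldsymbol V$ is standard Gaussian. The regression residuals $\boldsymbol N=(\boldsymbol N_l)_{l\ne k}$ are independent of $\boldsymbol V$, and their law does not involve $\boldsymbol a_k$. The observer knows

$$\mathcal D_k^j=\sigma\big(\mathcal H,\ (\boldsymbol a_l)_{l\ne k},\ \boldsymbol V,\ \boldsymbol N,\ \Pi^j,\ \sqrt s\,\boldsymbol a_k+\boldsymbol Z_0\big),$$

where $\boldsymbol Z_0$ is independent standard Gaussian noise and $s\in[0,m^{-1/2}]$ is chosen below. Let

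$$\boldsymbol y_k^{j,t}=\mathbb E[\boldsymbol u_k^t\mid\mathcal D_k^j].$$

Given $\mathcal D_k^j$ and $\boldsymbol a_k$, the path $\boldsymbol W_k$ on $[\tau_1,1]$ is a Brownian motion started at $\sqrt{\tau_1}\boldsymbol V$ and conditioned to end in $\mathcal S_k(\Pi^j)$. This law does not involve $\boldsymbol a_k$, so

$$\text{given }\mathcal D_k^j,\text{ the path }\boldsymbol W_k\text{ on }[\tau_1,1]\text{ is independent of }\boldsymbol a_k. \tag{13}$$

**Lemma C.4.** *One can choose $s$ so that $\mathbb E\|\operatorname{Cov}(\boldsymbol u_k^t|\mathcal D_k^j)\|_{\rm op}^2=o(1)$ for all $t$. Moreover, there is a random vector $\boldsymbol F_k^j\in\mathbb R_+^L$, whose entries vanish for $t>j$, such that*

$$\mathbb E\big(\|\boldsymbol y_k^{j,t}\|^2-G_t(\boldsymbol F_k^j)\big)_+=o(1), \tag{14}$$

$$\mathbb EF_k^{j,t}=\frac1{m\tau_1}\sum_l\Theta_{kl}\,\mathbb E\|\boldsymbol\beta_l^{j,t}(\tau_0)\boldsymbol u_l^t\|^2 . \tag{15}$$

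*Proof.* We write $\mathcal D$, $\boldsymbol a^t$ and $\boldsymbol u^t$ for $\mathcal D_k^j$, $\boldsymbol a_k^t$ and $\boldsymbol u_k^t$.

*Choice of $s$.* A Gaussian side channel satisfies [14]

$$\frac d{ds}\mathbb E\operatorname{Tr}\operatorname{Cov}(\boldsymbol a_k|\mathcal D)=-\mathbb E\|\operatorname{Cov}(\boldsymbol a_k|\mathcal D)\|^2 .$$

The expected trace is at most $Lm$. Some $s\le m^{-1/2}$ therefore gives $\mathbb E\|\operatorname{Cov}(\boldsymbol a_k|\mathcal D)\|^2\le Lm^{3/2}$. The first claim follows because $\mathbb E\|\boldsymbol u^t-\boldsymbol a^t/\sqrt m\|^4=o(1)$.

*The posterior.* The posterior density of $\boldsymbol a_k$ is proportional to a Gaussian density, with per-channel precision $\boldsymbol\Sigma^{-1}+s\boldsymbol I$, multiplied by $e^{\ell(\boldsymbol\xi)}$. Here

$$\ell(\boldsymbol\xi)=\sum_{l\ne k}\ln f_l\Big(\Pi^j,\tau_0,\big(\boldsymbol N_l^t+b_l\boldsymbol\xi^t(\boldsymbol u_l^t)^T\big)_t\Big).$$

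The gradient of $\ell$ has blocks $\boldsymbol\sigma^t=\sum_{l\ne k}b_l\boldsymbol\beta_l^{j,t}(\tau_0)\boldsymbol u_l^t$. Its Hessian has blocks $\boldsymbol H_{tt'}$ with $\mathbb E\|\boldsymbol H_{tt'}\|^2=O(m)$, by Lemma C.1(ii). Define $F_k^{j,t}=\mathbb E[\|\boldsymbol\sigma^t\|^2|\mathcal D]/m$. Then (15) follows from Lemma C.1(i).

Let $\boldsymbol V_\perp^t=\boldsymbol V^t(\boldsymbol I-\boldsymbol u^t(\boldsymbol u^t)^T)$. The chain rule gives

$$\Gamma_{tt'}:=\sum_{i=1}^m\frac{\partial^2\ell}{\partial a_i^t\,\partial a_i^{t'}}=\frac{T_{tt'}+1_{t=t'}(m-1)\big(D_t-\|\boldsymbol\sigma^t\|^2\big)}{\|\boldsymbol a^t\|\,\|\boldsymbol a^{t'}\|}, \tag{16}$$

where

$$T_{tt'}=\big\langle\boldsymbol H_{tt'},\ \boldsymbol V_\perp^t(\boldsymbol V_\perp^{t'})^T-1_{t=t'}(m-1)\boldsymbol I\big\rangle,\qquad D_t=\operatorname{Tr}\boldsymbol H_{tt}+\|\boldsymbol\sigma^t\|^2-\boldsymbol\xi^t\cdot\boldsymbol\sigma^t .$$

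We show that both terms are negligible, uniformly in $n$.

*The term $T_{tt'}$.* Condition on $(\mathcal H,\boldsymbol a,\boldsymbol\xi,\boldsymbol N)$. The matrices $\boldsymbol V_\perp^t$ are still independent and Gaussian, and $\boldsymbol H_{tt'}$ is one of $e^{O(m)}$ fixed matrices, selected by $\Pi^j$. For each fixed matrix $\boldsymbol H$, the Hanson–Wright inequality [19] bounds the corresponding centered quadratic form by a constant times $\|\boldsymbol H\|(\sqrt{mx}+x)$, except with probability $2e^{-x}$. A union bound gives $|T_{tt'}|\le\|\boldsymbol H_{tt'}\|\,\Xi$ for a variable $\Xi$ with $\mathbb E\,\Xi^4=O(m^4)$.

*The term $D_t$.* Put $b^2=\sum_{l\ne k}b_l^2>0$ and

$$\boldsymbol\zeta=b^{-2}\sum_{l\ne k}b_l\big(\boldsymbol X_l^t-\boldsymbol W_l^t(\tau_0)\big)\boldsymbol u_l^t\sim\mathcal N(0,v\boldsymbol I_n),\qquad v=\frac{1-\tau_0}{b^2}.$$

Let $\mathcal R$ be generated by:

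- $\mathcal H$, $\boldsymbol a$, $\boldsymbol Z_0$, $\boldsymbol N$, all $\boldsymbol V_\perp^{t'}$, and the $\boldsymbol\xi^{t'}$ with $t'\ne t$;
- $\boldsymbol X_k-\boldsymbol W_k(\tau_1)$;
- the residuals of the matrices $\boldsymbol X_l-\boldsymbol W_l(\tau_0)$, $l\neq k$, after regression on $\boldsymbol\zeta$.

Then $\boldsymbol\xi^t$, $\boldsymbol\zeta$ and $\mathcal R$ are independent. Given $\mathcal R$, the samples of node $k$ are a function of $\boldsymbol\xi^t$, and those of the other nodes are a function of $\boldsymbol\psi=\boldsymbol\xi^t+\boldsymbol\zeta$.

As a function of $\boldsymbol\xi^t$, $e^\ell$ is thus the convolution of a bounded function with the $\mathcal N(0,v\boldsymbol I)$ density. Also, $D_te^\ell$ is the Laplacian of $e^\ell$ in $\boldsymbol\xi^t$ minus $\boldsymbol\xi^t\cdot\nabla e^\ell$. Differentiating under the integral gives

$$D_t=-\mathbb E[S\mid\mathcal D,\boldsymbol a],\qquad S=\frac{\boldsymbol\xi^t\cdot\boldsymbol\zeta}v-\frac{\|\boldsymbol\zeta\|^2}{v^2}+\frac nv .$$

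The variable $S$ is the score of the pair $(\boldsymbol\xi^t,\boldsymbol\psi)$ with respect to its per-coordinate covariance, with the marginals held fixed.

Let $\lambda=1+v/2$. We may write $\boldsymbol\xi^t=\boldsymbol\xi_0+\boldsymbol\xi_1$ and $\boldsymbol\psi=\lambda\boldsymbol\xi_0+\boldsymbol\psi_1$, where $\boldsymbol\xi_0,\boldsymbol\xi_1,\boldsymbol\psi_1$ are independent Gaussian vectors. Their per-coordinate variances are $1/\lambda$, $v_1=1-1/\lambda$ and $v_2=v/2$. Varying the covariance of $\boldsymbol\xi_1$ and $\boldsymbol\psi_1$ produces the same family of laws for $(\boldsymbol\xi^t,\boldsymbol\psi)$. Since the score of a statistic is the conditional expectation of the full score,

$$S=\frac{\mathbb E[\boldsymbol\xi_1\cdot\boldsymbol\psi_1\mid\boldsymbol\xi^t,\boldsymbol\psi]}{v_1v_2}.$$

The $\sigma$-field $\sigma(\mathcal D,\boldsymbol a)$ is contained both in $\sigma(\mathcal R,\boldsymbol\xi^t,\boldsymbol\psi)$ and in $\sigma(\mathcal R,\boldsymbol\xi_0,\boldsymbol\xi_1,\Pi^j)$. Hence $-v_1v_2D_t$ is a conditional expectation of $\boldsymbol\xi_1\cdot\mathbb E[\boldsymbol\psi_1|\mathcal R,\boldsymbol\xi_0,\Pi^j]$. Given $(\mathcal R,\boldsymbol\xi_0)$, each event $\{\Pi^j=\pi\}$ is a product set in $(\boldsymbol\xi_1,\boldsymbol\psi_1)$. Jensen's inequality and Lemma C.2 now give $\mathbb ED_t^2=O(m)$.

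*Cramér–Rao bound.* The ratio $m/(\|\boldsymbol a^t\|\|\boldsymbol a^{t'}\|)$ tends to one in $L^4$, and $\mathbb E\|\boldsymbol\sigma^t\|^4=O(m^2)$. By Hölder's inequality and (16),

$$\mathbb E\big\|m^{-1}\mathbb E[\boldsymbol\Gamma|\mathcal D]+\operatorname{diag}\boldsymbol F_k^j\big\|=o(1).$$

Let $p$ be the posterior density. For a $\mathcal D$-measurable $\boldsymbol h\in\mathbb R^L$, put $\partial_i=\sum_{t'}h_{t'}\,\partial/\partial a_i^{t'}$. Expand the inequality

$$\mathbb E\big[(a_i^t-\mathbb E[a_i^t|\mathcal D]+\partial_i\ln p)^2\,\big|\,\mathcal D\big]\ge0$$

and integrate by parts. This is valid for $m\ge3$, since $\ell$ is a smooth function of the unit vectors $\boldsymbol u^{t'}$. Averaging over $i$ gives

$$\frac1m\operatorname{Tr}\operatorname{Cov}(\boldsymbol a^t|\mathcal D)\ge2h_t-\boldsymbol h^T\Big(\boldsymbol\Sigma^{-1}+s\boldsymbol I-\frac1m\mathbb E[\boldsymbol\Gamma|\mathcal D]\Big)\boldsymbol h .$$

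Take $\boldsymbol h$ to be column $t$ of $\boldsymbol P(\boldsymbol F_k^j)$, whose entries lie in $[0,1]$. Up to errors that are $o(1)$ in $L^1$, the right side is $1-G_t(\boldsymbol F_k^j)$ and the left side is $1-\|\boldsymbol y_k^{j,t}\|^2$. This proves (14). □

#### 4) What a node can convey

The next lemma shows that a node's drift is aligned with its hidden direction essentially only through its estimate of that direction.

**Lemma C.5.** *Fix $k$, $t$ and $j\ge1$. Write $\boldsymbol u=\boldsymbol u_k^t$ and $\boldsymbol y=\boldsymbol y_k^{j-1,t}$. Then*

$$\int_{\mathcal I}\mathbb E\|\boldsymbol\Delta_k^{j,t}(\tau)(\boldsymbol u-\boldsymbol y)\|^2d\tau\le\begin{cases}o(m)&\text{in the general case,}\\ 400\,\varepsilon^{-1}m\,\mathbb E\|\boldsymbol y\|^2+o(m)&\text{in the weak case.}\end{cases}$$

*Proof.* Let $i\in\{j-1,j\}$ and $\boldsymbol\beta=\boldsymbol\beta_k^{i,t}$. It suffices to prove the bound for $\boldsymbol\beta$, with $100$ in place of $400$.

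For $\tau\in[\tau_1,1-\delta]$, the matrix $\boldsymbol\beta(\tau)$ is a function of $\mathcal H$, $\Pi^{j-1}$ and the path $\boldsymbol W_k$ on $[\tau_1,1]$. Indeed, $\mathcal S_k(\Pi^j)$ does not involve the other nodes' messages of slot $j$. By (13), Lemma C.1(ii) and Lemma C.4,

$$\mathbb E\|\boldsymbol\beta(\tau)(\boldsymbol u-\boldsymbol y)\|^2\le\mathbb E\big[\|\boldsymbol\beta(\tau)\|^2\,\|\operatorname{Cov}(\boldsymbol u|\mathcal D_k^{j-1})\|_{\rm op}\big]=o(m). \tag{17}$$

This settles the general case.

In the weak case, we transport (17) from $\tau_1$ back to $\tau\in\mathcal I$. Let $\mathcal F_\tau$ be generated by $\mathcal G_\tau$, $\Pi^i$, $\boldsymbol Z_0$ and the entire paths of the other nodes. The drift of $\boldsymbol W_k^t$ in this filtration is still $\boldsymbol\beta$, and $\boldsymbol y$ is a function of $\mathcal F_\varepsilon$ and $\boldsymbol W_k(\tau_1)$.

We reveal a noisy copy $\hat{\boldsymbol y}=\boldsymbol y+\boldsymbol Z/\sqrt m$, where $\boldsymbol Z$ is a fresh standard Gaussian vector. Comparison with $\mathcal N(0,\boldsymbol I/m)$ shows that every conditional mutual information between $\hat{\boldsymbol y}$ and the original variables is at most

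$$J=\tfrac m2\,\mathbb E\|\boldsymbol y\|^2 .$$

Define

$$\boldsymbol Y_1=\frac{\boldsymbol W_k(\tau_1)-\boldsymbol W_k(\tau)}{\tau_1-\tau},\qquad\boldsymbol Y_2=\frac{\boldsymbol X_k-\boldsymbol W_k(\tau_1)}{1-\tau_1},\qquad\boldsymbol E(\tau)=\mathbb E[\boldsymbol\beta(\tau_1)|\mathcal F_\tau,\hat{\boldsymbol y}]-\boldsymbol\beta(\tau).$$

We have $\boldsymbol\beta(\tau_1)=\mathbb E[\boldsymbol Y_2^t|\mathcal F_{\tau_1},\hat{\boldsymbol y}]$ and $\boldsymbol\beta(\tau)=\mathbb E[\boldsymbol Y_1^t|\mathcal F_\tau]$. Thus $\boldsymbol E(\tau)$ is block $t$ of

$$\mathbb E[\boldsymbol Y_2-\boldsymbol Y_1|\mathcal F_\tau,\hat{\boldsymbol y}]+\big(\mathbb E[\boldsymbol Y_1|\mathcal F_\tau,\hat{\boldsymbol y}]-\mathbb E[\boldsymbol Y_1|\mathcal F_\tau]\big). \tag{18}$$

The Gaussian matrix $\boldsymbol Y_2-\boldsymbol Y_1$ is uncorrelated with $\boldsymbol X_k-\boldsymbol W_k(\tau)$, so it is independent of $\mathcal F_\tau$. Its entries are independent with variance at most $2/\varepsilon$. By (11), the first term of (18) has mean square at most $4J/\varepsilon$.

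For the second term, note that given $\mathcal F_\varepsilon$, $\boldsymbol W_k(\tau_1)$ and $\hat{\boldsymbol y}$, the path up to $\tau_1$ is a Brownian bridge: $d\boldsymbol W_k=\boldsymbol Y_1d\tau+d\boldsymbol B'$. By Duncan's theorem [20], the information that an initial segment of this path carries about $\boldsymbol W_k(\tau_1)$ is half the integrated causal mean-square error of $\boldsymbol Y_1$. Apply this with and without conditioning on $\hat{\boldsymbol y}$, and subtract. The integrated mean square of the second term of (18) is then twice the conditional information between the segment and $\hat{\boldsymbol y}$, which is at most $2J$. Altogether,

$$\int_{\mathcal I}\mathbb E\|\boldsymbol E(\tau)\|^2d\tau\le\frac{8J}\varepsilon+4J\le\frac{6m}\varepsilon\,\mathbb E\|\boldsymbol y\|^2 .$$

Since $\boldsymbol u-\hat{\boldsymbol y}$ is known given $(\mathcal F_\tau,\hat{\boldsymbol y})$,

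$$\boldsymbol\beta(\tau)(\boldsymbol u-\boldsymbol y)=\frac{\boldsymbol\beta(\tau)\boldsymbol Z}{\sqrt m}+\mathbb E\big[\boldsymbol\beta(\tau_1)(\boldsymbol u-\hat{\boldsymbol y})\,\big|\,\mathcal F_\tau,\hat{\boldsymbol y}\big]-\boldsymbol E(\tau)(\boldsymbol u-\hat{\boldsymbol y}).$$

The first term has mean square $O(1)$. The second has mean square $o(m)$, by (17) and the same bound at $\tau_1$. For the third, $\|\boldsymbol u-\hat{\boldsymbol y}\|\le4$ except with exponentially small probability, and $\mathbb E\|\boldsymbol E(\tau)\|^4=O(m^2)$. Its mean square is thus at most $16\,\mathbb E\|\boldsymbol E(\tau)\|^2+o(m)$. This gives the constant $96\le100$. □

#### 5) Closing the recursion

By Lemma C.1(i),

$$\mathbb E\|\boldsymbol\beta_l^{j,t}(\tau_0)\boldsymbol u_l^t\|^2\le\frac1{|\mathcal I|}\sum_{i=t}^j\int_{\mathcal I}\mathbb E\|\boldsymbol\Delta_l^{i,t}(\tau)\boldsymbol u_l^t\|^2d\tau .$$

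Insert this in (15), split $\boldsymbol u_l^t$ into $\boldsymbol y_l^{i-1,t}$ and a remainder, and apply Lemma C.5. In the weak case, also use $\Theta_{kl}\le\varepsilon^2$ and

$$(x+x')^2\le(1+\sqrt\varepsilon)x^2+(1+1/\sqrt\varepsilon)x'^2 .$$

We obtain $\mathbb E\boldsymbol F_k^j\le\bar{\boldsymbol F}_k^j+o(1)$. The deterministic vectors $\bar{\boldsymbol F}_k^j$ vanish for $t>j$, and for $t\le j$ they are defined by

$$\bar F_k^{j,t}=\bar F_k^{j-1,t}+\frac\kappa m\sum_l\Theta_{kl}\,\mathbb E\Big[\|\boldsymbol y_l^{j-1,t}\|^2\int_\varepsilon^1\|\boldsymbol\Delta_l^{j,t}\|^2d\tau\Big]+\chi\sum_l\mathbb E\|\boldsymbol y_l^{j-1,t}\|^2 .$$

The constants are

$$\text{general case:}\quad\kappa=\frac1{\tau_1(1-\delta-\tau_1)},\qquad\chi=0;$$

$$\text{weak case:}\quad\kappa=\frac{1+\sqrt\varepsilon}{(1-\varepsilon)(1-4\varepsilon)},\qquad\chi=2000\sqrt\varepsilon .$$

By Lemma C.1(iii), all blocks of $\boldsymbol\Delta_l^j$ share the energy budget $2mR_l$. Hence, for any weights $\omega_t\in[0,1]$,

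$$\sum_{t\le j}\omega_t\big(\bar F_k^{j,t}-\bar F_k^{j-1,t}\big)\le\kappa\sum_lA_{kl}\,\mathbb E\max_{t\le j}\omega_t\|\boldsymbol y_l^{j-1,t}\|^2+\chi\sum_l\sum_{t\le j}\omega_t\,\mathbb E\|\boldsymbol y_l^{j-1,t}\|^2+o(1). \tag{19}$$

The maximum accounts for the sender's freedom to choose which batch it describes.

Put $p_k^j=G_j(\bar{\boldsymbol F}_k^j)$, so that $\boldsymbol p^0=\boldsymbol 1$. By (13), Lemma C.4 and the concavity of $G_L$, the output of the protocol satisfies

$$q_k^L\le\mathbb E\|\boldsymbol y_k^{L,L}\|^2+o(1)\le p_k^L+o(1). \tag{20}$$

Now take $\omega_t=\alpha^{2(j-t)}$. By (14) and Lemma C.3,

$$\mathbb E\max_{t\le j}\omega_t\|\boldsymbol y_l^{j-1,t}\|^2\le\mathbb E\,G_j(\boldsymbol F_l^{j-1})+o(1)\le\alpha^2p_l^{j-1}+o(1).$$

So an old batch is never worth more than the current one. The derivative bound in (12), together with (19), yields

$$\frac1{1-p_k^j}\le\frac1{1-\alpha^2p_k^{j-1}}+\kappa\alpha^2(\boldsymbol A\boldsymbol p^{j-1})_k+\frac{K\chi}{1-\alpha^2}+o(1). \tag{21}$$

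*Proof of Theorem IV.2.* Here $\chi=0$, so (20) and (21) show that $\bar{\boldsymbol q}$ is at most the $L$-th iterate of $\Phi_{\kappa\boldsymbol A}$ at $\boldsymbol 1$. Let $\delta\to0$, so that $\kappa\to\bar\kappa$, and then let $L\to\infty$. The last assertion follows from Proposition II.1. □

*Proof of Theorem IV.1(a).* Choose $L$ such that the $L$-th iterate of $\Phi_{\boldsymbol A}$ at $\boldsymbol 1$ is at most $\boldsymbol q^*(\boldsymbol A)+\frac\eta2\boldsymbol 1$. As $\varepsilon\to0$, we have $\kappa\to1$ and $\chi\to0$. The bound obtained from $L$ steps of (21) is continuous in $(\kappa,\chi)$, so it is at most $\boldsymbol q^*(\boldsymbol A)+\eta\boldsymbol 1$ for small $\varepsilon$. □

*Proof of Theorem IV.1(b).* The condition $\Lambda\le\Lambda_0$ gives

$$\alpha^2\big(1+\lambda_{\max}(\boldsymbol A)\big)\le\alpha^2+(1-\alpha^2)\Lambda_0<1 .$$

Choose $r\in(\alpha^2,1)$, depending only on $\alpha$ and $\Lambda_0$, such that $r(1+\lambda_{\max}(\boldsymbol A))$ is bounded by a constant less than one.

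Extend every precision vector by the entry $F_0=1$. Since $G_t(0)=\alpha^{2t}$, the derivative bound in (12) gives

$$r^{j-t}G_t(\boldsymbol F)\le\sum_{t'\ge0}(\alpha^2/r)^{|t-t'|}\,r^{j-t'}F_{t'} . \tag{22}$$

Put $U_k^j=\sum_{t=0}^jr^{j-t}\bar F_k^{j,t}$. Then $\boldsymbol U^0=\boldsymbol 1$, and $\boldsymbol p^L\le\boldsymbol U^L$ by (22).

Take $\omega_t=r^{j-t}$ in (19). By (14) and (22), the expected maximum in (19) is at most $rU_l^{j-1}+o(1)$. The sum over $t$ in the next term is at most $2rU_l^{j-1}/(1-\alpha^2/r)+o(1)$. Therefore

$$\boldsymbol U^j\le r\Big(\boldsymbol I+\kappa\boldsymbol A+\frac{2\chi}{1-\alpha^2/r}\,\boldsymbol 1\boldsymbol 1^T\Big)\boldsymbol U^{j-1}+o(1).$$

The spectral radius is uniformly continuous on bounded sets of matrices. There is thus an $\varepsilon_0$, depending only on $K$, $\alpha$, $\Lambda_0$ and $A_0$, such that this matrix has spectral radius below one whenever $\varepsilon\le\varepsilon_0$. In particular, $\varepsilon_0$ does not depend on $L$. Letting $m\to\infty$ and then $L\to\infty$ in (20) gives $\bar{\boldsymbol q}=0$. □

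### D. Proof of Corollaries V.1 and V.2

In Corollary V.1 we have $\varepsilon=\rho$, and $\boldsymbol q^*(\boldsymbol A)$ has equal entries by symmetry. Equality in (6) shows that their common value is $q$ exactly when the rate is $R_0(q)$. The function $R_0$ is strictly increasing, so Theorem IV.2 gives the first claim. At any fixed fraction less than one of $R_0(q)$, the gain matrix does not depend on $\rho$, and the entries of its fixed point are below $q$. Theorem IV.1(a) then gives the second claim.

For Corollary V.2, let $R=\sum_kR_k$. The number $\lambda_{\max}(\boldsymbol A)/2$ is the maximum of $\boldsymbol v^T\boldsymbol\Theta\boldsymbol v$ over vectors with $v_k=\sqrt{R_k}\,z_k$, where $\boldsymbol z\ge0$ is a unit vector. The Cauchy–Schwarz inequality gives $\sum_kv_k\le\sqrt R$. Hence $\lambda_{\max}(\boldsymbol A)\le2R\vartheta$, that is, $\Lambda\le R/R_c$.

Equality holds when $(R_k/R)_k$ maximizes (5), as the choice $z_k=\sqrt{R_k/R}$ shows. This allocation can be approximated by positive rates. Theorems III.1 and IV.2 now give the two bounds.

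Finally, $\vartheta\ge\frac12\max_{k,l}\Theta_{kl}$, so $R\le R_c$ implies $A_{kl}\le2(1-\alpha^2)/\alpha^2$. For each $\Lambda_0<1$, Theorem IV.1(b) therefore applies uniformly to all allocations with $R\le\Lambda_0R_c$. □
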